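# The μ-calculus Collapses to Modal Logic over Countable Epistemic Frames Exactly When Their Length Is Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pacheco proved that the μ-calculus' alternation hierarchy is strict over non-trivial fusions, such as multi-agent $\mathsf{S5}$, and asked when the μ-calculus collapses to modal logic over multimodal frames. We answer this question for every class of countable $\mathsf{S5}$ frames with finitely many agents. The collapse happens iff there is a bound on the length of sequences of distinct information cells in which consecutive cells intersect. No closure property of the class is assumed. For arbitrary relations in a finite signature, we characterize the collapse by forbidden patterns when the class is elementary, is given by a canonical logic, or has converse modalities and is closed under subframes. Some such hypothesis is necessary: with at least two modalities, there is a class of finite frames over which the collapse happens and in which every finite frame occurs as a subframe.

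## 1 Introduction

Fixed-point operators allow the modal μ-calculus to express properties, such as reachability, which modal logic cannot express. Over some classes of frames this advantage disappears, and we say that the μ-calculus *collapses to modal logic*. This is known to happen over $\mathsf{S5}$ frames [1] and over $\mathsf{GL}$ frames [5]. In contrast, Pacheco [19] showed that the whole alternation hierarchy is strict over fusions such as $\mathsf{S5}\otimes\mathsf{S5}$. He ended his paper by asking for which multimodal frames the collapse happens.

Fix a finite non-empty signature $\Lambda$. A frame $F=\langle W,\{R_a\}_{a\in\Lambda}\rangle$ is *epistemic* iff every $R_a$ is an equivalence relation. A *cell* is an equivalence class of some $R_a$, tagged with $a$. In the *cell graph* of $F$, two distinct cells are adjacent iff they share a world. The *length* of $F$ is the supremum of the number of cells on a path in this graph. A class has *bounded length* iff one natural number bounds the lengths of all its frames.

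For other frames we need a finer notion. A *$k$-colored walk* consists of worlds $w_0,\dots,w_N$, colors $c(1),\dots,c(N)\in\{1,\dots,k\}$, and a modality $a_c$ for each color $c$, such that $w_{i-1}R_{a_{c(i)}}w_i$ for all $i$. Step $i$ has *tail* $w_{i-1}$ and *head* $w_i$. A *chord* of color $c$ is a pair $(i,j)$ of distinct steps of color $c$ with $w_{i-1}R_{a_c}w_j$. It is *forward* if $i<j$ and *backward* otherwise. The walk is a *$k$-ladder* iff no color has chords in both directions. A class has *short ladders* iff, for each $k$, the number of steps of its $k$-ladders is bounded.

A class is *two-way* iff for each $a\in\Lambda$ there is $\bar a\in\Lambda$ such that $R_{\bar a}=R_a^{-1}$ in all its frames. Classes of symmetric frames are two-way.

**Main Theorem.** *Let $\mathsf F$ be a class of frames with finite signature $\Lambda$.*

1. *Suppose the frames of $\mathsf F$ are epistemic and countable (possibly finite). Then the μ-calculus collapses to modal logic over $\mathsf F$ iff $\mathsf F$ has bounded length.*
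2. *Suppose $\mathsf F$ (a) is two-way and closed under subframes, or (b) is closed under ultraproducts, or (c) contains the canonical frame of its logic. Then the μ-calculus collapses to modal logic over $\mathsf F$ iff $\mathsf F$ has short ladders.*
3. *Suppose $|\Lambda|\ge2$ and the frames of $\mathsf F$ are finite. Then there is a class $\mathsf G$ of finite frames over which the μ-calculus collapses to modal logic, and such that each frame of $\mathsf F$ is isomorphic to a subframe of a frame of $\mathsf G$. If the frames of $\mathsf F$ are symmetric, so are those of $\mathsf G$.*

**Corollary.** *Let $\mathsf L$ be the logic of a class of countable epistemic frames, for example an extension of $\mathsf{S5}\otimes\dots\otimes\mathsf{S5}$ with the finite model property. Then the μ-calculus collapses to modal logic over the frames of $\mathsf L$ iff $\mathsf L$ is locally tabular.*

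In Items 1 and 2, the collapse is also equivalent to *boundedness*: each fixed-point iteration stops after a fixed finite number of steps. When compactness is available, the passage from definability to boundedness goes back to Barwise and Moschovakis [4]; see Otto [18] for the μ-calculus. We use that argument in cases (b) and (c). McColm [16] conjectured a similar passage for first-order inductions on classes of finite structures, and Gurevich, Immerman and Shelah [10] refuted it. Item 1 proves the modal analogue of this conjecture for epistemic frames. Item 3 refutes it for symmetric bimodal frames.

The closest earlier results compare first-order and monadic second-order logic on finite graphs. These logics coincide on a class closed under subgraphs iff it has bounded tree-depth [8]. They coincide on a class closed under induced subgraphs iff it has bounded shrub-depth [9, 14]. Item 2(a) is a modal counterpart of the second result; as in Mählmann's work [14], the obstructions are paths and half-graphs. Bounds on paths also appear in the study of local tabularity [20].

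Those lower bounds delete everything except a hard substructure. In Item 1 nothing can be deleted, and the rest of the frame may help a modal formula. For example, a path may be surrounded by an exponentially large circuit of depth two which computes parity along it. We turn such help against the frame. If a modal formula computes parity along a longest path, Håstad's lower bound forces a large complete bipartite minor in the cell graph. On this minor, a fixed μ-formula solves a large instance of pointer chasing. A modal formula cannot do so, because a single path splits the minor into two large parts and too little information can cross it.

**Outline.** Section 2 fixes notation and states the external results we use. Section 3 encodes circuits in epistemic frames, and Section 4 proves Item 1 and the Corollary. Sections 5 and 6 prove Items 2 and 3. Section 7 gives examples and states what remains open.

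## 2 Preliminaries

**The μ-calculus.** The μ-formulas are built from $\top$, $\bot$, literals $P,\neg P$ and variables $X$ using $\land,\lor,\Diamond_a,\Box_a,\mu X$ and $\nu X$, with the usual semantics [3, 19]. A formula is *modal* iff it has no fixed-point operators. Its *depth* is the maximal nesting of modalities. Two formulas are *equivalent over* $\mathsf F$ iff they agree at all worlds of all frames of $\mathsf F$, under all valuations. A *subframe* is the restriction of a frame to a non-empty set of worlds.

Given finitely many propositional symbols, the *$d$-type* of a world is the set of modal formulas of depth at most $d$ true at it. There are finitely many $d$-types, and each is defined by a modal formula of depth at most $d$. A logic is *locally tabular* iff, up to equivalence, it has finitely many modal formulas in each finite set of symbols.

**Systems.** A *system* is a list of equations $X_i=\varphi_i$, for $1\le i\le r$, where the $\varphi_i$ are modal and positive in the variables. Its *stages* $X^0,X^1,\dots$ are obtained by simultaneous iteration from empty sets. Each stage is defined by modal formulas. By Bekić's principle [3], the equations can be solved one at a time, so each component of the least solution $X^\infty$ is defined by a μ-formula.

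A system is *flat* iff its formulas have depth at most $1$. Any system can be made flat by introducing variables for subformulas. This preserves the original components of $X^\infty$ and can only slow down the iteration.

A class $\mathsf F$ is *bounded* iff for each system there is $t\in\mathbb N$ with $X^t=X^\infty$ in all models over $\mathsf F$. Boundedness implies the collapse: replace the fixed-points by finite unfoldings, starting with the innermost ones and treating $\nu$ dually. If the logic of $\mathsf F$ is locally tabular, then two stages of each system are equivalent, so $\mathsf F$ is bounded.

**Graphs.** Paths do not repeat vertices. A finite graph $H$ is a *minor* of $G$ iff there are disjoint finite connected *branch sets* in $G$, one for each vertex of $H$, such that adjacent vertices have adjacent branch sets. We write $K_{m,N}$ for the complete bipartite graph. We identify a set $U$ of cells with the subgraph it induces. Its length $\ell(U)$ is defined as for frames, and $\partial U$ is the set of cells in $U$ with a neighbor outside $U$.

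**External results.** We use the following theorems.

- *Parity* (Håstad [12]). For each $D$ there is $\varepsilon>0$ such that, for large $n$, unbounded fan-in circuits of depth $D$ for the parity of $n$ bits have size at least $2^{n^\varepsilon}$.
- *Pointer chasing* (Nisan and Wigderson [17]; see also [15, Theorem 1.2]). Alice holds $f_A$ and Bob holds $f_B$, both maps from an $n$-element set to itself. Let $p_0$ be fixed, and let $p_i$ be $f_A(p_{i-1})$ for odd $i$ and $f_B(p_{i-1})$ for even $i$. For fixed $k$, a deterministic protocol for $p_k$ with fewer than $k$ messages, in which Alice starts, needs $\Omega(n)$ bits.
- *Excluded binary trees* (Seymour and Thomas [21, (1.5)]; see also [2, Corollary 1.3]). A graph with no subdivision of the infinite binary tree has a tree-decomposition $(T,\{V_t\})$ into finite bags with two properties. The tree $T$ contains no such subdivision, and $\liminf_i|V_{t_i}\cap V_{t_{i+1}}|$ is finite along each ray $t_0,t_1,\dots$ of $T$.
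- *Induced paths* (Gyárfás [11]). Finite graphs with no clique of size $h$ and no induced path on $M$ vertices have chromatic number bounded in terms of $h$ and $M$.
- *Two-variable logic* (Thérien and Wilke [22]). For each sentence of $\mathrm{FO}^2[<]$ over finite words there is $n\ge1$ such that it does not distinguish $(xy)^{2n}$ from $(xy)^nx(xy)^n$, for any words $x,y$.

## 3 Circuits as epistemic models

Fix an epistemic frame, and write $[w]_a$ for the $a$-cell of $w$.

A *gate* is a pair $(C,t)$, where $C$ is a cell and $t\in\{0,1\}$. A *wire* goes from a gate $(D,u)$ to a gate $(C,t)$ such that $C$ and $D$ share a world, and it carries a *sign* $e\in\{0,1\}$. A *network* is a finite set of wires without directed cycles. A wire *fires* iff the value of its source equals its sign. A gate has value $1$ if some incoming wire fires, and $0$ otherwise.

Let $I=\Lambda\times\{0,1\}$. For $i=(a,t)\in I$, let $w^i$ be the gate $([w]_a,t)$. We encode a network by a valuation as follows. For each wire, choose a world $w$ and $i,j\in I$ such that the wire goes from $w^j$ to $w^i$. *Record* the wire at $w$ by making $P_{i,j,e}$ true there, where $e$ is its sign. Nothing else is true.

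**Lemma 1.** *There are μ-formulas $\chi_i$, for $i\in I$, such that under any encoding of any network, $\chi_i$ holds at $w$ iff $w^i$ has value $1$.*

*Proof.* For $i=(a,t)$, take the equations
$$X_{i,1}=\Diamond_a\bigvee_{j,e}(P_{i,j,e}\land X_{j,e}),\qquad X_{i,0}=\Box_a\bigwedge_{j,e}(\neg P_{i,j,e}\lor X_{j,1-e}).$$
By induction along the wires, $w\in X^\infty_{i,e}$ iff $w^i$ has value $e$. Let $\chi_i$ define $X^\infty_{i,1}$. ∎

A network whose gates are the vertices of a minor $H$ of the cell graph, and whose wires follow edges of $H$, can be simulated in the frame. Choose a rooted spanning tree of each branch set. Using wires of sign $1$, connect the gates $(C,0)$ towards the root, connect gate $0$ of the root to its gate $1$, and connect the gates $(C,1)$ away from the root. Represent a wire of $H$ by a wire of the same sign from some $(D,1)$ in its source branch set to some $(C,0)$ in its target branch set. Then all gates $(C,1)$ of a branch set carry the value of the corresponding vertex.

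We also describe modal evaluation in terms of cells. Let $\mathrm{val}(w)$ be the set of symbols $P_{i,j,e}$ true at $w$, and define
$$\tau_0(C)=\emptyset,\qquad \sigma_j(w)=\big(\mathrm{val}(w),(\tau_j([w]_a))_{a\in\Lambda}\big),\qquad \tau_{j+1}(C)=\{\sigma_j(w)\mid w\in C\}.$$
The number of possible values of $\tau_j$ and $\sigma_j$ depends only on $j$ and $\Lambda$. By induction, $\sigma_j(w)$ determines the $j$-type of $w$.

## 4 Bounding the length

Until the end of the proof of Proposition 4, let $F$ be an epistemic frame over which each $\chi_i$ is equivalent to a modal formula of depth at most $d$. Let $U$ be a set of cells such that $|\partial U|\le s$ and $L=\ell(U)$ is finite. Implicit constants, and the meaning of "large", depend only on $\Lambda$, $d$ and $s$. Put
$$k=2d+4,\qquad b=\lceil2\log_2L\rceil,\qquad n=2^b,\qquad m=(k+1)b,\qquad N=8kn.$$
Thus $n\ge L^2$, $m=O(\log L)$ and $N=O(L^2)$.

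**Lemma 2.** *If $L$ is large, then $K_{m,N}$ is not a minor of $U$.*

*Proof.* Suppose it is. Call the $m$ branch sets on one side *registers* and the $N$ on the other side *tests*.

We first split the tests between two players. Choose one cell in each test, and call a set *heavy* if it contains more than $N/2$ chosen cells. If $U$ has a heavy component, start a path at any cell of it. Suppose $U$ minus the current path still has a heavy component. This component lies inside the previous heavy component, so it contains a neighbor of the last cell of the path. Extend the path by that neighbor. The process stops with at most $L$ cells.

Let $Z$ be the union of this path and $\partial U$. Then $|Z|\le L+s\le N/4$. So at least $3N/4$ tests lie inside components of $U\setminus Z$, and each component contains at most $N/2$ tests. Give components containing tests to Alice, one at a time, until she has at least $N/8$ tests. Give all other cells outside $Z$ to Bob. Each player has at least $N/8=kn$ tests, and no cell of Alice is adjacent to a cell of Bob. Alice owns the worlds in her cells, and Bob owns all other worlds.

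Next we encode pointer chasing on $\{0,1\}^b$, with $p_0=0^b$. Let $f_i$ be $f_A$ for odd $i$ and $f_B$ for even $i$. Name the registers $y_{i,t}$, for $0\le i\le k$ and $1\le t\le b$. Choose distinct tests $g_{i,u}$, for $1\le i\le k$ and $u\in\{0,1\}^b$, so that $g_{i,u}$ belongs to the player holding $f_i$. Use the following wires:

- a wire of sign $1-u_t$ from $y_{i-1,t}$ to $g_{i,u}$, for every $t$;
- a wire of sign $0$ from $g_{i,u}$ to $y_{i,t}$, whenever bit $t$ of $f_i(u)$ is $1$.

Then $g_{i,u}$ has value $0$ iff the registers $y_{i-1,1},\dots,y_{i-1,b}$ hold $u$. By induction, the registers $y_{i,1},\dots,y_{i,b}$ hold $p_i$. Simulate this network in $F$, fixing in advance where each possible wire is recorded. A wire which depends on $f_i$ is recorded in a cell of the player holding $f_i$. So each player knows the valuation on their own worlds.

The players now compute $\tau_1,\dots,\tau_d$. Suppose each knows $\tau_j$ on $Z$ and on their own cells. Then each knows $\sigma_j$ on their own worlds, and hence $\tau_{j+1}$ on their own cells. For every $C\in Z$, each sends the set of values of $\sigma_j$ on their worlds in $C$. After these two messages of $O(L)$ bits, both know $\tau_{j+1}$ on $Z$.

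At the end, each player can evaluate the $\chi_i$ on their own worlds. Two more messages reveal the values of the $y_{k,t}$. This protocol computes $p_k$ with $2d+2<k$ messages and $O(L)$ bits. As $n\ge L^2$, it contradicts the pointer chasing bound. ∎

The next lemma adapts the closure lemmas of sparse graph theory [7] to an excluded minor with sides of very different sizes.

**Lemma 3.** *Let $G$ be a graph without a $K_{m,N}$ minor, $S$ a finite set of vertices, $r\in\mathbb N$, and $q\ge\max(2,|S|,N,rm)$. There is $S'\supseteq S$ with $|S'|\le q^{(m+3)^r}$ and the following property. For every $v\notin S'$, some set $B(v)\subseteq S'$ of size at most $rm$ meets all paths from $v$ to $S$ with at most $r$ edges.*

*Proof.* We use induction on $r$. For $r=0$, take $S'=S$ and $B(v)=\emptyset$.

For $r>0$, consider families of disjoint connected subsets of $G\setminus S$, each with at most $rm$ vertices and at least $m$ neighbors in $S$. Assign to each member a set of $m$ such neighbors. No set is assigned $N$ times, so the family has at most $N|S|^m$ members. Take a maximal family, and let $S_1$ be its union together with $S$. Then $|S_1|\le q+q^{m+2}\le q^{m+3}$.

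For $v\notin S_1$, consider the paths from $v$ to $S$ with at most $r$ edges which meet $S_1$ only in their last vertex. Let $B_1(v)$ be the set of their last vertices. Then $|B_1(v)|<m$. Otherwise, $m$ of these paths, with their last vertices removed, would together form a new member of the family.

Every other path from $v$ to $S$ with at most $r$ edges reaches $S_1$ within $r-1$ edges. Apply the induction hypothesis to $S_1$, $r-1$ and $q^{m+3}$ to get $S'$ and sets $B'(v)$. Put $B(v)=B_1(v)\cup B'(v)$. ∎

**Proposition 4.** *There is a number $g(d,s)$, independent of $F$ and $U$, such that $L\le g(d,s)$.*

*Proof.* Suppose $L$ is large. Choose a path $C_0,\dots,C_h$ in $U\setminus\partial U$ with $h=\Omega(L)$, and choose worlds $w_i\in C_{i-1}\cap C_i$. Given $x\in\{0,1\}^h$, record at $w_i$ a wire of sign $1-x_i$ from $(C_{i-1},0)$ to $(C_i,0)$. The value of $(C_h,0)$ is the parity of $x$. By Lemma 1, this parity is determined by $\sigma_d(w_h)$. We show that a small circuit computes $\sigma_d(w_h)$ from $x$.

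Let $S$ consist of $\partial U$ and all cells containing some $w_i$. Then $S\subseteq U$ and $|S|=O(L)$. By Lemma 2, we can apply Lemma 3 to $U$ and $S$ with $r=d$. We get $S'$ of size $2^{(\log L)^{O(1)}}$ and sets $B(C)$. Add $\partial U$ to each $B(C)$, and put $B(C)=\partial U$ for $C\notin U$. Now, for every cell $C\notin S'$, the set $B(C)\subseteq S'$ has size $O(\log L)$. It meets all paths with at most $d$ edges from $C$ to $S$ in the whole cell graph.

For $C\notin S'$ and $j\le d$, we claim that, as $x$ varies, $\tau_j(C)$ is a function of the values $\tau_i(D)$ with $i<j$ and $D\in B(C)$. We prove by induction on $j$ that these values determine $\tau_j(C')$ for every $C'$ reachable from $C$ by a path with at most $d-j$ edges avoiding $B(C)$. The case $j=0$ is trivial. For $j>0$, such a cell $C'$ is not in $S$, so the valuation on it does not depend on $x$. Hence $\tau_j(C')$ is determined by $\tau_{j-1}$ on $C'$ and its neighbors. Each of these cells is in $B(C)$ or is covered by the induction hypothesis. This proves the claim.

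The circuit computes the bits of $\tau_j(D)$, for $D\in S'$, in increasing order of $j\le d$. A bit of $\tau_{j+1}(D)$ is a disjunction, over $w\in D$, of conditions on $\sigma_j(w)$. By the claim, each condition depends on $O(\log L)$ input bits and previously computed bits. So the disjunction has a disjunctive normal form with terms of size $O(\log L)$. However large $D$ is, there are only $(L+|S'|)^{O(\log L)}$ distinct such terms.

We obtain a circuit of depth $O(1)$ and size $2^{(\log L)^{O(1)}}$ for the parity of $\Omega(L)$ bits. This contradicts Håstad's theorem. ∎

For finite frames, the case $s=0$ is all we need. The boundary $\partial U$ lets us handle infinite frames.

**Proposition 5.** *If the μ-calculus collapses to modal logic over a countable epistemic frame $F$, then $F$ has finite length.*

*Proof.* Let $d$ bound the depths of modal equivalents of the $\chi_i$. Suppose $F$ has infinite length.

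*Case 1.* The cell graph contains a subdivision of the infinite binary tree. Direct it away from the root. For each edge from an $a$-cell to a $b$-cell, choose a common world and make $Q_{a,b}$ true there. Edges now correspond to triples $(w,a,b)$ with $Q_{a,b}$ true at $w$. The edge $(w',b',c)$ follows $(w,a,b)$ iff $b'=b$ and $wR_bw'$. Encode a variable set $E$ of edges in the same way, with further symbols.

Fix an edge $(w,a,b)$. Consider the statement that some ray starting with this edge contains infinitely many edges of $E$. This is a Büchi condition on paths, so a μ-formula expresses it at $w$. The sets $E$ satisfying it form a complete analytic set, which is not Borel [13, §27.A]. But $F$ is countable, so modalities are countable unions and intersections. Hence each modal formula defines a Borel set of $E$'s at $w$, a contradiction.

*Case 2.* There is no such subdivision. Take the tree-decomposition of Seymour and Thomas and root it. Let $U_t$ be the union of the bags at $t$ and its descendants. Call $t$ *long* if $\ell(U_t)$ is infinite. The root is long.

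Let $U'_t$ be the union of $V_t$ and the sets $U_{t'}$ for the children $t'$ of $t$ which are not long. For these children, $\partial U_{t'}\subseteq V_t$, so $\ell(U_{t'})\le g(d,|V_t|)$. Each component of $U'_t\setminus V_t$ lies in one such $U_{t'}$, and $V_t$ is finite. Therefore $\ell(U'_t)$ is finite. In particular, each long node has a long child. As $T$ contains no subdivided binary tree, the long descendants of some long node $t_0$ form a single ray $t_0,t_1,\dots$.

Choose $s$ such that $J=\{i\ge1\mid |V_{t_{i-1}}\cap V_{t_i}|\le s\}$ is infinite. For $i<j$ in $J$, put $U_{ij}=U'_{t_i}\cup\dots\cup U'_{t_{j-1}}$. Then $|\partial U_{ij}|\le2s$. Also $\ell(U_{ij})$ is finite: after removing the finitely many cells of $V_{t_i},\dots,V_{t_{j-1}}$, each component lies in a single $U'_{t_l}$. By Proposition 4, $\ell(U_{ij})\le g(d,2s)$. As $j$ grows, these sets increase to $U_{t_i}$. So $t_i$ is not long, a contradiction. ∎

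The converse uses the standard reduction for bounded tree-depth, as in [8].

**Lemma 6.** *The logic of a class of epistemic frames of bounded length is locally tabular.*

*Proof.* Fix finitely many propositional symbols and a bound $L$ on the length. Given a model, form the bipartite graph joining each world to its cells. Its paths have at most $2L+1$ vertices. So it has a depth-first spanning forest of bounded height, in which adjacent vertices are comparable.

Label each vertex by its valuation or modality, and by the set of levels of the ancestors adjacent to it. Define the *shape* of a vertex recursively as its label together with the set of shapes of its children. Relate two vertices, possibly from different models, if the sequences of shapes from their roots down to them agree.

This relation has finitely many classes. It is a bisimulation of the labeled graphs, since neighbors among the ancestors are matched by the labels, and neighbors among the descendants by the shapes. An $R_a$-step is a pair of steps through a vertex labeled $a$. So there are finitely many pointed models up to bisimilarity, and hence finitely many formulas up to equivalence. ∎

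*Proof of Item 1 of the Main Theorem and of the Corollary.* Suppose the collapse happens over a class $\mathsf F$ of countable epistemic frames. Then one depth $d$ works for the $\chi_i$ on all frames of $\mathsf F$. By Proposition 5 each frame has finite length, and by Proposition 4 this length is at most $g(d,0)$. By Lemma 6, bounded length implies that the logic of $\mathsf F$ is locally tabular. Local tabularity implies boundedness, and so the collapse, over all frames of that logic. ∎

## 5 Ladders

We now consider arbitrary frames. In a ladder, two steps of the same color have different heads, since otherwise they would give chords in both directions.

**Lemma 7.** *Consider a flat system with $r$ variables and at most $k$ subformulas starting with a modality. If $X^{t+1}\ne X^t$ in some model, then that model has a $k$-ladder with at least $(t+1)/r-1$ steps, all of whose worlds lie in $\bigcup_iX_i^{t+1}$.*

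*Proof.* For a subformula $\theta$ and a world $w$, let the *rank* of $(\theta,w)$ be the least $j\in\mathbb N$, if any, such that $\theta$ holds at $w$ when the variables are interpreted by $X^j$. Start at a pair $(X_i,w)$ of rank $t+1$, and move as follows until a variable of rank $1$ is reached.

- From $(X_i,w)$, move to $(\varphi_i,w)$. This lowers the rank by one.
- From a conjunction or disjunction, move to an immediate subformula of the same rank.
- From $(\Diamond_a\theta,w)$ or $(\Box_a\theta,w)$, move to a pair $(\theta,v)$ of the same rank with $wR_av$.

These moves exist because each rank involved is a positive finite minimum or maximum. Literals and constants never have positive rank.

The modal moves form a walk. Color each step by its modal subformula. We pass through $t+1$ variables, and at most $r$ of them in any stretch without modal moves. This gives the bound on the number of steps. By flatness, each stretch contains a variable, so all worlds lie in $\bigcup_iX_i^{t+1}$.

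If steps $i<j$ have the same color, a variable occurs between them, so their ranks satisfy $\rho_i>\rho_j$. For a color $\Diamond_a\theta$, the forward chord $(i,j)$ would give $\rho_i\le\rho_j$. For a color $\Box_a\theta$, the backward chord $(j,i)$ would give $\rho_j\ge\rho_i$. So the walk is a ladder. ∎

**Proposition 8.** *A class of frames is bounded iff it has short ladders.*

*Proof.* Short ladders imply boundedness by Lemma 7. Conversely, suppose there are arbitrarily long $k$-ladders. We may assume that they agree on the modalities $a_c$ and on which colors have forward chords.

On a ladder with $N$ steps, make $P_{c(i),c(i+1)}$ true at $w_i$ for $1\le i<N$, and make $E_{c(N)}$ true at $w_N$. Put
$$H_c=E_c\lor\bigvee_{c'}P_{c,c'},\qquad \theta_c=E_c\lor\bigvee_{c'}(P_{c,c'}\land X_{c'}).$$
Thus $H_c$ defines the heads of color $c$. Use the equation $X_c=\Diamond_{a_c}\theta_c$ if $c$ has no forward chords, and $X_c=\Box_{a_c}(\neg H_c\lor\theta_c)$ otherwise.

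Consider the steps of color $c(i)$ whose heads are seen from $w_{i-1}$. Step $i$ is the last of them in the first case, and the first of them in the second case. By induction on $t$, it follows that $w_{i-1}\in X^t_{c(i)}$ iff $i+t>N$. So the class is not bounded. ∎

A *half-graph* of order $h$ for $R_a$ consists of worlds $u_1,\dots,u_h,v_1,\dots,v_h$ such that $u_iR_av_j$ iff $i\le j$.

**Lemma 9.** *Suppose $\mathsf F$ is two-way and does not have short ladders. Then $\mathsf F$ has half-graphs of every order or, for some $k'$, arbitrarily long $k'$-colored walks without chords.*

*Proof.* Suppose there are arbitrarily long $k$-ladders and no half-graph of order $h$. For each color of a $k$-ladder, form the graph whose vertices are the steps of that color and whose edges are the chords. All these chords have the same direction. So the tails and heads of a clique form a half-graph, and there is no clique of size $h$.

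If these graphs have bounded chromatic number, refine the colors by proper colorings. This removes all chords.

Otherwise, by Gyárfás' theorem, they have induced paths with arbitrarily many vertices. Take one with $M$ vertices, whose steps have modality $a$. Form a bipartite graph with one vertex for the tail and one for the head of each of these steps. Join a tail to a head when the worlds are $R_a$-related. The edges are the $M$ steps and $M-1$ chords. So this graph is a tree, and it has a path with at least $M$ vertices.

This path is induced, and gives a walk which alternates between $R_a$ and $R_{\bar a}$. Color its steps by their positions modulo $4$. A chord $(i,j)$ would require $j=i-2$, which is impossible for steps of the same color. ∎

*Proof of Item 2 of the Main Theorem.* Short ladders imply the collapse by Proposition 8. For the converse, suppose the collapse happens and $\mathsf F$ does not have short ladders.

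Assume (b) or (c). By Proposition 8, some component $X_i^\infty$ of some system is not equivalent to any of its stages. Let $\psi$ be a modal formula defining it. The set $\{\psi\}\cup\{\neg X_i^t\mid t\in\mathbb N\}$ is finitely satisfiable over $\mathsf F$. So it is satisfied in a modally saturated model over $\mathsf F$, namely a non-principal ultraproduct over $\mathbb N$ or the canonical model [6]. In such a model, $\Box_a$ commutes with increasing unions of sequences of definable sets. Hence $X^\infty=\bigcup_tX^t$ there, a contradiction.

Now assume (a). Lemma 9 leaves two cases.

*Case 1.* There are arbitrarily long $k'$-colored walks without chords. We may assume they agree on the modalities $a_c$. Take one with $N$ steps and restrict the frame to its worlds. Use the valuation from Proposition 8. Given $x\in\{0,1\}^N$, also make $B_{c(i),x_i}$ true at $w_i$. For $e\in\{0,1\}$, take the equations
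$$X_{c,e}=\Diamond_{a_c}\Big((E_c\land B_{c,e})\lor\bigvee_{c',e'}(P_{c,c'}\land B_{c,e'}\land X_{c',e\oplus e'})\Big).$$
As there are no chords, $w_{i-1}\in X^\infty_{c(i),e}$ iff $x_i\oplus\dots\oplus x_N=e$. On a frame with at most $N+1$ worlds, a fixed modal formula is evaluated by a circuit of constant depth and polynomial size. This contradicts the parity bound.

*Case 2.* Some $R_a$ has half-graphs of every order. By Ramsey's theorem, we may assume that all relations and equalities between worlds with indices $i$ and $j$ depend only on their sides and on the order relation between $i$ and $j$. We may also assume that this pattern is the same for all orders. Keeping only the pairs $(u_{2i},v_{2i+1})$ makes all worlds distinct. Restrict the frames to these worlds.

Encode a word $s\in\{1,2,3\}^h$ by making $P_{s_i}$ true at $u_i$ and $v_i$, and make $Q$ true at all the $u_i$. Translate modal formulas in the standard way, with one translation for each side. This expresses the truth of any modal formula at $v_h$ by an $\mathrm{FO}^2[<]$ sentence about $s$. Define
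$$S_x(Y)=\neg Q\land\Box_{\bar a}(\neg Q\lor P_x\lor\Diamond_aY),\qquad \varphi=\mu Y.\,P_3\land S_3(S_2(S_1(Y))).$$
Let $Y$ be a set of $v_j$'s with greatest index $t$, where $t=0$ if $Y$ is empty. Then $S_x(Y)$ consists of the $v_j$ such that $s_i=x$ whenever $t<i\le j$.

On $(123)^{2n}$, each iteration advances by three positions, so $\varphi$ holds at $v_h$. On $(123)^n12(123)^n$, the set $\{v_3,v_6,\dots,v_{3n}\}$ is a fixed-point, so $\varphi$ fails at $v_h$. By the theorem of Thérien and Wilke, $\varphi$ has no modal equivalent. ∎

## 6 Finishing the proof of the Main Theorem

For Item 3, we attach to a frame lookup tables containing the values of more and more μ-formulas. The difficulty is that the tables create new fixed-point iterations of their own. We arrange that each formula can iterate for a long time only on boundedly many tables, and let a later table handle those.

Fix two modalities $0,1\in\Lambda$. A *tower* over a finite frame $F$ is built from finite sets $A_0\subseteq\dots\subseteq A_n$, where $n\ge6$ and $A_0$ is the set of worlds of $F$. Its worlds are a point $z$ and the elements of the *layers* $L_i=A_i\times\{i\}$. The layer $L_0$ carries a copy of $F$. All other edges are symmetric:

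- $R_0$ joins $z$ to all of $L_0$;
- if $|i-j|\ge2$, both $R_0$ and $R_1$ join all of $L_i$ to all of $L_j$, and we call these edges *long*;
- $R_0$ joins $(x,i)$ to $(x,i+1)$ for $x\in A_i$.

A world $(y,i+1)$ is *new* if $y\notin A_i$. A world outside $L_0$ is *marked* if it has an $R_0$-loop. The remaining edges depend on the kind of each layer $L_{i+1}$:

- a *copying* layer has no new worlds, and any of its worlds may be marked;
- in a *splitting* layer, each new world is $R_0$-joined to exactly one world of $L_i$;
- in a *merging* layer, each world of $L_i$ is $R_0$-joined to at most one new world.

In the last two kinds, exactly the new worlds are marked.

The formula $\Box_1\bot$ defines $z$, and $\Diamond_0\Box_1\bot$ defines $L_0$. The layer $L_{i+1}$ consists of the worlds outside $\{z\}\cup L_0\cup\dots\cup L_i$ which satisfy $\neg\Diamond_1L_i$. So each layer is defined by a modal formula depending only on its index. For $i\ge1$, the formula $L_i\land\Diamond_0L_i$ defines the marked worlds of $L_i$. Also, any two worlds are at $R_0$-distance at most $3$.

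**Lemma 10.** *There is a function $h$ with the following property. Suppose that, above layer $p$ of a tower, any two non-copying layers have at least $4k$ copying layers between them. Then each $k$-ladder avoiding $L_0\cup\dots\cup L_p$ has at most $h(k)$ steps.*

*Proof.* The steps of such a ladder avoid $z$ and use only the modalities $0$ and $1$. Suppose a color has no forward chords. Because of the long edges, all its heads except the first lie within one layer of its first tail. If it has no backward chords, the same holds with "last" in place of "first". So the ladder meets at most $4k+1$ layers.

Two long steps with the same color and the same ordered pair of layers would give chords in both directions. So there are at most $k(4k+1)^2$ long steps.

A segment without long steps stays in at most $4k+1$ consecutive layers, of which at most one is non-copying. Ignoring loops, the edges there which are not long form a forest. Its trees have diameter at most $8k+2$. The ladder visits each world at most $k+1$ times, so the segment traces a subtree of degree at most $2k+2$. This bounds the size of the subtree, and hence the number of steps of the segment, in terms of $k$. ∎

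Let $K$ be a fresh propositional symbol. A model is *$k$-tame* iff, for all $k'\le k$, each $k'$-ladder avoiding $K$ has at most $h(k')$ steps. A μ-formula is *confined* iff each of its fixed-point subformulas has the form $\mu X.(K\land\theta)$ or $\nu X.(K\land\theta)$.

**Lemma 11.** *For each μ-formula $\varphi$ there are a number $k(\varphi)$ and a confined formula $\varphi^*$ which is equivalent to $\varphi$ on all $k(\varphi)$-tame models.*

*Proof.* We use induction on $\varphi$, allowing free variables. Only fixed-points need an argument. Consider $\mu X.\theta$, where $\theta$ is already confined.

Replace each maximal fixed-point subformula $\zeta$ of $\theta$ by a new variable $Y$, with the equation $Y=K\land\zeta$. Flatten the remaining equation for $X$ into equations $X_i=\varphi_i$. Then replace each $X_i$ everywhere by $X_i'\lor X_i''$, with the equations
$$X_i'=\neg K\land\varphi_i,\qquad X_i''=K\land\varphi_i.$$
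These changes preserve the least solution for $X$.

For fixed values of all other variables, the equations for the $X_i'$ form a flat system whose stages avoid $K$. Let $r$ and $k$ be its parameters from Lemma 7. On $k$-tame models, it stabilizes at stage $r(h(k)+1)$. By Bekić's principle, we may replace the $X_i'$ by the modal formulas defining this stage. These formulas are positive in all remaining variables.

Each remaining equation has the form $Y=K\land\theta'$ with $\theta'$ confined. Solving these one at a time gives confined formulas. For $\nu X.\theta$, use greatest solutions, and apply Lemma 7 to the complements of the $X_i'$ within $\neg K$. Finally, let $k(\varphi)$ be the largest $k$ used, or $1$ if none was used. ∎

**Lemma 12.** *For all $p$ and $t$ there is $d$ with the following property. Let $M$ and $M'$ be models on towers which coincide up to layer $p+t$, and interpret $K$ as $L_0\cup\dots\cup L_p$. Suppose each world of $L_0\cup\dots\cup L_{p+t}$ has the same $d$-type in $M$ and $M'$. Then each closed confined formula of depth at most $t$, in $K$ and the symbols of these types, holds at the same worlds of $K$ in both models.*

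*Proof.* For $e\le t$, put $N_e=\{z\}\cup L_0\cup\dots\cup L_{p+e}$. Let $d_0\ge1$ bound the depths of the formulas defining these sets, and put $d=t+d_0+1$. The world $z$ is definable and visible from $L_0$, so it has the same $(t+d_0)$-type in both models.

Write $u\,Z_e\,u'$ if $u=u'\in N_e$, or if both worlds lie outside $N_e$ and have the same $(e+d_0)$-type. In either case they have the same $(e+d_0)$-type, and they agree on membership in every subset of $K$.

Suppose $u\,Z_{e+1}\,u'$ and $uR_av$. We find $v'$ with $u'R_av'$ and $v\,Z_e\,v'$. If $v\notin N_e$, equality of types provides $v'$. If $v\in N_e$, take $v'=v$. This works because either $u=u'\in N_{e+1}$, or both $u$ and $u'$ lie above layer $p+e+1$ and are joined to $v$ by long edges. The same holds with the models exchanged.

By induction on formulas, $Z_e$-related worlds agree on confined formulas of depth at most $e$, whenever the free variables denote the same subsets of $K$ in both models. The previous paragraph handles the modalities. For a fixed-point formula, each world of $K$ is $Z_e$-related to itself. So the two operators on subsets of $K$ are equal, and they have the same fixed-points. ∎

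*Proof of Item 3 of the Main Theorem.* We may assume $\mathsf F$ is non-empty. List its frames, up to isomorphism, as $F_1,F_2,\dots$. List the closed μ-formulas as $\varphi_1,\varphi_2,\dots$ so that $k(\varphi_m)\le m$. Both lists may have repetitions. The tower $G_j$ over $F_j$ starts with six copying layers, followed by blocks $1,\dots,j$. The number of layers in block $m$ will not depend on $j$.

To build block $m$, let $p$ be the index of the current top layer, and put $A=A_p$ and $K=L_0\cup\dots\cup L_p$. Let $t$ be the depth of $\varphi_m^*$, and let $\zeta_1,\dots,\zeta_q$ be its maximal fixed-point subformulas. Take $d$ from Lemma 12, and add $t$ copying layers.

Any model on a tower extending the one built so far gives two functions on $A$.

- The *input* $c(x)$ lists the $d$-types of the worlds $(x,i)$ for $i\le p+t$, in the symbols of $\varphi_m$. It has a blank when $x\notin A_i$.
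- The *output* $o(x)$ is the set of pairs $(i,l)$ such that $(x,i)\in K$ satisfies $\zeta_l$.

Their values lie in finite sets $\Gamma$ and $\Delta$ depending only on $m$. By Lemma 12, there is a function $f:\Gamma^A\to\Delta^A$ such that $o=f(c)$ in all these models.

Add a splitting layer with a fresh element $(x,\beta)$ joined to $x$, for each $x\in A$ and $\beta\in\Gamma^A$. Then add a merging layer with a fresh element $\beta$ joined to all the $(x,\beta)$, for each $\beta\in\Gamma^A$. Precede each of these two layers by $4m$ copying layers. End the block with $|\Gamma|+|\Delta|$ copying layers, which mark the sets
$$\{(x,\beta)\mid\beta(x)=\gamma\}\quad(\gamma\in\Gamma),\qquad\{(x,\beta)\mid f(\beta)(x)=\delta\}\quad(\delta\in\Delta).$$

Since layers and marks are definable, modal formulas can move a set of elements between layers containing them. They can also take images and preimages along the splitting and merging edges. So the following sets are defined, one after another, by modal formulas which work in all $G_j$ with $j\ge m$:

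1. the sets $c^{-1}(\gamma)$;
2. the set of $(x,\beta)$ with $\beta(x)\ne c(x)$;
3. the set of $\beta$ joined to no such pair, which is $\{c\}$;
4. the set of pairs $(x,c)$;
5. the sets $\{x\mid f(c)(x)=\delta\}=o^{-1}(\delta)$.

These give modal definitions of the $\zeta_l$, and hence of $\varphi_m^*$. By Lemma 10, models on $G_j$ are $m$-tame for this $K$. By Lemma 11, one modal formula is therefore equivalent to $\varphi_m$ on all $G_j$ with $j\ge m$.

The finitely many finite frames $G_j$ with $j<m$ form a bounded class, so $\varphi_m$ has a modal equivalent on them too. We have $j\ge m$ iff layer $p+1$ exists. A modal formula can test this at any world, since distances are at most $3$. Combining the two equivalents by this test proves the collapse over $\mathsf G=\{G_j\mid j\ge1\}$. Finally, $F_j$ is isomorphic to the subframe $L_0$ of $G_j$, and all added edges are symmetric. ∎

## 7 Case studies on the collapse

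**Group knowledge.** The relations for common and distributed knowledge of a group are equivalence relations. So Item 1 also decides whether fixed-points add expressive power to epistemic logic with these operators: treat them as additional agents.

A path in the cell graph gives a walk without chords, with each step colored by its agent. Together with Lemma 6 and Proposition 8, this shows that epistemic classes have short ladders iff they have bounded length. So countability can be dropped from Item 1 under any of the hypotheses of Item 2.

**Collapse without local tabularity.** On $\mathbb N$, let $xRy$ iff $y\ne x-1$. Each world fails to see at most one world, so each color occurs at most twice in a ladder. The collapse follows from Proposition 8. However, $\neg\Diamond\{n\}=\{n+1\}$, so the logic of this frame is not locally tabular. The Corollary therefore does not extend to arbitrary frames.

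**Provability logic.** The $\mathsf{GL}$ frames are closed under subframes, and finite strict linear orders give arbitrarily long $1$-ladders. Yet the collapse happens over these frames [5]. So Item 2(a) needs the two-way hypothesis. Item 2(a) also shows that adding the converse modality destroys the collapse over $\mathsf{GL}$ frames.

Two natural cases are not settled by our results.

**Problem.** *Does Item 1 hold for all classes of epistemic frames, including uncountable ones? Which classes closed under subframes have the collapse, when they are not two-way?*
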